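# Noise Limits for Multiple Short Signals: Direct Estimation, Lower Bounds, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact data, collective excitation lets many short experiments replace a long one. We determine what this costs when the outputs carry bounded errors. Consider a linear system of order $n$, segments of length $T=2K-1$ with $K>n$, unknown initial states, and exact inputs that are collectively exciting of order $T$. One regularized least-squares problem, which uses neither the order nor the poles, estimates the frequency response away from the poles with error at most $3\eta/\theta^2$. Here $\eta$ is the noise-to-excitation ratio, and $\theta$ is the distance of a normalized $K$-sample sinusoid from the span of the system's modes. Neither stability nor controllability is needed. Near every minimal single-input single-output plant, for small noise, no estimator improves on this bound by more than $30T^2$ times the condition number of the input matrix. When the initial states are also rich, the square disappears. We then bound the cost of long-horizon prediction for plants without poles outside the unit disc, and of stabilization for plants with a prescribed achievable closed-loop decay and gain.

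## 1 Introduction

Willems' fundamental lemma represents the trajectories of a controllable linear time-invariant (LTI) system by one persistently exciting record (Willems et al., 2005). Van Waarde et al. (2020) extended it to several records. Cao and Wang (2025) introduced weighted mosaic, cumulative and hybrid conditions for collectively persistently exciting (CPE) signals, and designed inputs that meet them. Their motivation is that long experiments can be unsafe or unavailable. They leave open how weights and experimental design affect uncertainty and control performance.

These rank conditions hold or fail regardless of how slow the plant is. With noise, however, a short segment may say very little about a slow mode. To decide whether short experiments can replace a long one, we need to know how much noise the best possible method must amplify for the plant at hand.

Several results address parts of this question. Coulson et al. (2023) bound the singular values of data matrices, and Jin and Coulson (2026) bound the sensitivity of the subspace predictor. Zheng and Li (2021) estimate the Markov parameters that lie within a rollout. Tu et al. (2022) obtain minimax rates for many trajectories, including extended horizons, when the regressors are observed. For measured states, Tsiamis et al. (2022) and Zeng et al. (2023) show that learning to stabilize can be exponentially hard, and Peregudin and Dinh (2026) determine the order of the duration needed by slowly actuated plants. To our knowledge, no earlier result gives an estimator for short input-output segments with unknown initial states that is near-optimal at each individual plant.

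Our contributions are as follows. Inputs are exact throughout, and the first two items assume $T=2K-1$ with $K>n$.

- We bound the error of a direct frequency-response estimator for every LTI system (Theorem 1). We match the bound, locally and for small noise, up to a power of $T$ and the conditioning of the data (Theorem 2). Under input excitation the match holds at every minimal single-input single-output (SISO) plant. With rich initial states it holds at every multivariable plant.
- For spectral radius at most one, we show that predicting $L\ge T-1$ steps amplifies noise, in the worst case, by $(\sqrt x+\sqrt{1+x})^{4n}$ with $x=L/(T-1)$. This is exact up to a factor $T^{O(1)}e^{O(n^2/T)}$ (Theorem 3).
- For plants that admit closed-loop decay time $\tau$ and gain $\gamma$, the length of experiments from rest needed for stabilization without an order bound is $2\tau\ln\gamma+O(\tau)$ (Theorem 5). For order at most $n$, $2n<T\le\tau/8$ and fixed large $\gamma$, the number of such experiments under Gaussian noise grows with $\tau$ at a rate between $\tau^{4n-2}$ and $\tau^{4n}$ (Theorem 4 and Corollary 2).

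Our estimator combines two known ideas. Frequency responses are evaluated directly from Hankel matrices by Burohman et al. (2020) and Markovsky and Ossareh (2024). The regularization follows Berberich et al. (2021). Comparison with an unknown annihilating filter appears in Simchowitz et al. (2019) and Ostrovskii (2024). The step that yields optimality here is Lemma 2: a filter that annihilates every mode twice can be replaced by two filters of half the length that annihilate every mode once, at a loss linear in $T$.

Section 2 gives the setting, and Section 3 proves the main bounds. Section 4 treats experimental design. Section 5 contains the applications, Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and spectral norms, and $[X;Y]$ for vertical stacking. A polynomial $c$ is identified with its coefficient vector, so $\|c\|$ is also its normalized $L^2$ norm on the unit circle. Regions $|z|\ge R$ include $\infty$. Systems and data are real, and trajectories are complexified when convenient.

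For a proper rational $F(z)=\sum_{t\ge0}F_tz^{-t}$, let $\mathcal T_L(F)=[F_{i-j}]_{0\le i,j<L}$, where $F_t=0$ for $t<0$. The seminorm $\|F\|_{[L]}=\|\mathcal T_L(F)\|$ is submultiplicative. If $F$ is continuous on $|z|=R\ge1$ and $F_t=\frac1{2\pi}\int_0^{2\pi} F(Re^{i\omega})R^te^{i\omega t}d\omega$, then

$$\big\|[F_{i-j}]_{0\le i,j<L}\big\|\le R^L\max_{|z|=R}\|F(z)\|. \tag{1}$$

Indeed, conjugation by $\operatorname{diag}(R^i)$ gives a section of a Toeplitz operator with symbol $F(Re^{i\omega})$. In particular, (1) bounds $\|F\|_{[L]}$ when a rational $F$ has no pole in $|z|\ge R$.

### 2.2 Collective Excitation with Noisy Outputs

Consider

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t), \tag{2}$$

with $n\ge1$ states, $m$ inputs and $q$ outputs. Put

$$G(z)=D+C(zI-A)^{-1}B,\qquad \chi(z)=\det(zI-A),\qquad \mathcal O_k=[C;CA;\dots;CA^{k-1}].$$

The data are matrices $U\in\mathbb R^{mT\times N}$ and $Y\in\mathbb R^{qT\times N}$ with

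$$\|Y-Y^\circ\|\le\varepsilon ,$$

where $\varepsilon>0$ is known and each column of $[U;Y^\circ]$ is a $T$-long trajectory of (2). This covers the weighted mosaic, cumulative and hybrid Hankel matrices of depth $T$. A plant is *compatible* with the data if it has trajectories $[U;Y']$ with $\|Y-Y'\|\le\varepsilon$. In all lower bounds, each column is a separate segment of length $T$.

**Definition 1** (Input excitation). The data are *input exciting* at level $\beta>0$ if $UU^\top\succeq\beta^2I$.

**Definition 2** (Full excitation). The data are *fully exciting* at level $\beta>0$ if every $T$-long trajectory $w$ equals $[U;Y^\circ]g$ for some $g$ with $\|g\|\le\|w\|/\beta$.

Definition 1 quantifies CPE of order $T$ and allows any initial states. Definition 2 also requires rich initial states. In either case we write $\eta=\varepsilon/\beta$.

**Example 1.** For $0<h<1$, the plants $\pm h/(z-1+h)$ have static gains $\pm1$. Started from rest, both are compatible with $Y=0$ once $\varepsilon\ge hT\|U\|$. Excitation alone therefore cannot bound the error.

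We ask which property of the plant determines the attainable error, whether one method attains it without knowing the plant, and what this implies for prediction and control.

## 3 A Direct Estimator and Its Optimality

### 3.1 Modal Distances and the Estimator

For $z\in\mathbb C$, let $\nu_k(z)=\|(1,z,\dots,z^{k-1})\|$ and $v_k(z)=(1,z,\dots,z^{k-1})^\top/\nu_k(z)$. For $k>\deg\chi$, let $\mathcal F_k(\chi)\subset\mathbb C^k$ be the space of solutions of the recurrence with characteristic polynomial $\chi$.

**Definition 3** (Modal distances). Set

$$\theta_k(\chi,z)=\operatorname{dist}\big(v_k(z),\mathcal F_k(\chi)\big),\qquad \vartheta_k(z)=\min_{\|e\|=1}\operatorname{dist}\big(v_k(z)\otimes e,\operatorname{im}\mathcal O_k\big).$$

Each channel of a free response lies in $\mathcal F_k(\chi)$, so $\vartheta_k\ge\theta_k$. Equality holds for observable single-output systems. The functionals that vanish on $\mathcal F_k(\chi)$ are given by the multiples of $\chi$. Hence

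$$\nu_k(z)\,\theta_k(\chi,z)=\max\{|c(z)|:\ \chi\mid c,\ \deg c<k,\ \|c\|=1\}. \tag{3}$$

In particular, $\theta_k>0$ whenever $\chi(z)\ne0$.

Fix a depth $\ell\le T$ and put $k=T-\ell+1$. Let $U_\ell=[U^{(0)}\ \cdots\ U^{(k-1)}]$, where $U^{(j)}$ consists of block rows $j,\dots,j+\ell-1$ of $U$. Define $Y_\ell$ and $Y^\circ_\ell$ likewise. Then $\|Y_\ell-Y_\ell^\circ\|\le\sqrt k\,\varepsilon$. For $u\in\mathbb C^m$, solve

$$\min_{y,\,g}\ \|v_\ell(z)\otimes y-Y_\ell g\|^2+k\varepsilon^2\|g\|^2\quad\text{subject to}\quad U_\ell g=v_\ell(z)\otimes u. \tag{4}$$

Under either excitation condition, (4) is feasible and strictly convex. Its optimal $y$ is linear in $u$, and we denote it by $\hat G_\ell(z)u$.

### 3.2 Error Bounds

**Theorem 1.** *Let $T=2K-1$ with $K>n$, and let $\chi(z)\neq0$.*

*1) Under input excitation,*

$$\|\hat G_K(z)-G(z)\|\le\frac{2\sqrt K\,\nu_T(z)}{\nu_K(z)^2}\cdot\frac{\eta}{\vartheta_K(z)\,\theta_K(\chi,z)}. \tag{5}$$

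*For $|z|=1$, this is at most $3\eta/\theta_K(\chi,z)^2$.*

*2) Under full excitation,*

$$\|\hat G_T(z)-G(z)\|\le\frac{2\eta\,\|[I;G(z)]\|}{\vartheta_T(z)}.$$

**Proof.** Let $\|u\|=1$. The pair $(v_\ell\otimes u,\ v_\ell\otimes G(z)u)$ is a trajectory, with initial state $(zI-A)^{-1}Bu/\nu_\ell$. Two trajectories with the same input differ by a free response. Thus the minimizer $(\hat y,g)$ of (4) satisfies $Y^\circ_\ell g=v_\ell\otimes G(z)u+\mathcal O_\ell x$ for some $x$. If $J$ is the optimal value, then

$$\vartheta_\ell\|\hat y-G(z)u\|\le\|v_\ell\otimes\hat y-Y_\ell^\circ g\|\le\|v_\ell\otimes\hat y-Y_\ell g\|+\sqrt k\,\varepsilon\|g\|\le\sqrt{2J}.$$

Suppose $g^\circ$ satisfies $U_\ell g^\circ=v_\ell\otimes u$ and $Y^\circ_\ell g^\circ=v_\ell\otimes G(z)u$. Then $J\le2k\varepsilon^2\|g^\circ\|^2$, so

$$\|\hat y-G(z)u\|\le2\sqrt k\,\varepsilon\|g^\circ\|/\vartheta_\ell. \tag{6}$$

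For 2), we have $k=1$, and Definition 2 supplies $g^\circ$.

For 1), we have $k=\ell=K$. Choose $g_0$ with $Ug_0=v_T\otimes u$ and $\|g_0\|\le1/\beta$. Then $Y^\circ g_0=v_T\otimes G(z)u+\mathcal O_Tx_0$ for some $x_0$. Let $c$ attain (3) for $k=K$, and put

$$g^\circ=\frac{\nu_T}{\nu_K\,c(z)}\;c\otimes g_0 .$$

Combining the $K$ windows of this trajectory with coefficients $c_j$ turns $v_T$ into $c(z)(\nu_K/\nu_T)v_K$. It turns the free response into $\mathcal O_Kc(A)x_0$, which vanishes by the Cayley–Hamilton theorem. Hence $g^\circ$ has the required properties, and $\|g^\circ\|\le\nu_T/(\beta\nu_K^2\theta_K)$. Now (6) gives (5). On the unit circle the prefactor is $2\sqrt{T/K}<3$. ∎

The two factors in the denominator of (5) have separate origins. The factor $\theta_K$ pays for removing the unknown transients. The factor $\vartheta_K$ pays for distinguishing the resulting sinusoid from a transient.

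### 3.3 Lower Bounds at Each Plant

The first lemma constructs a system that is nearly invisible for $T$ steps but has unit response at $z$.

**Lemma 1.** *Let $|z|=1$, $\chi(z)\ne0$ and $T>n$. There is a function $\Xi(w)=d_0+C(wI-A)^{-1}b_0$, with complex vectors $b_0,d_0$, such that $\|\Xi(z)\|=1$ and $\|\Xi\|_{[T]}\le2T\vartheta_T(z)$.*

**Proof.** Choose a unit vector $e$ and a state $x$ such that $r(t)=z^te-CA^tx$, $0\le t<T$, has norm $\sqrt T\vartheta_T$. Put

$$\Xi(w)=e-Cx+C(wI-A)^{-1}(zI-A)x .$$

Then $\Xi(z)=e$. Its first $T$ Markov parameters are $r(t)-zr(t-1)$, with $r(-1)=0$. Therefore $\|\Xi\|_{[T]}\le2\sum_t\|r(t)\|\le2T\vartheta_T$. ∎

Moving the poles of a plant produces, to first order, the denominator $\chi^2$. The next lemma connects this denominator to Theorem 1.

**Lemma 2.** *Let $\chi$ be monic of degree $n\ge1$, let $T=2K-1$ with $K>n$, and let $|z|=1$. Then*

$$\theta_T(\chi^2,z)\le2T\,\theta_K(\chi,z)^2 .$$

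**Proof.** See Appendix A. ∎

**Theorem 2.** *Let $T=2K-1$ with $K>n$, $|z|=1$, $\chi(z)\ne0$ and $U\ne0$. In each case below, for all sufficiently small $\varepsilon$, there are a second plant of order $n$ and a record $Y$ compatible with both plants. The second plant tends to (2) as $\varepsilon\to0$, and every estimate of the frequency response at $z$ has at least the stated error for one of the two.*

*1) If (2) is SISO and minimal, both plants may be started from rest in every segment, and the error is at least*

$$\frac{\varepsilon}{10\,T^2\,\|U\|\;\theta_K(\chi,z)^2}.$$

*2) For any plant (2) and any initial states, the error is at least*

$$\frac{\varepsilon\,\|[I;G(z)]\|}{5\,T\,\|[U;Y^\circ]\|\;\vartheta_T(z)}.$$

**Proof.** If two noise-free output matrices differ by at most $2\varepsilon$, their midpoint is compatible with both plants. Any estimate then errs, for one of them, by at least half the distance between their responses.

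1) Apply Lemma 1 to an observable single-output pair with characteristic polynomial $\chi^2$, and put $\theta=\theta_T(\chi^2,z)$. Split the coefficients of $\Xi$ into real and imaginary parts. One part is a real function $\Delta=\delta/\chi^2$ with

$$\deg\delta\le2n,\qquad |\Delta(z)|\ge\tfrac12,\qquad\|\Delta\|_{[T]}\le2T\theta .$$

Write $G=b/\chi$, where $b$ and $\chi$ are coprime. The map $(b_1,\chi_1)\mapsto b_1\chi-b\chi_1$ is injective on pairs with $\deg b_1\le n$ and $\deg\chi_1<n$. By dimension, it takes the value $\delta$. For the corresponding pair,

$$G_s=\frac{b+sb_1}{\chi+s\chi_1}=G+s\Delta+O(s^2),$$

both at $z$ and in the first $T$ Markov parameters.

Take $s=0.9\,\varepsilon/(T\theta\|U\|)$. From rest, the outputs differ by at most $1.8\varepsilon+O(\varepsilon^2)$. Half the distance between the responses is at least $s/4-O(s^2)$, which exceeds $\varepsilon/(5T\theta\|U\|)$ for small $\varepsilon$. Lemma 2 completes this case.

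2) Take $\Xi$ from Lemma 1 and a unit row vector $p$ with $\|p[I;G(z)]\|=\|[I;G(z)]\|$. Splitting the coefficients of $\Xi p$ gives a real $\Delta(w)=D_1+C(wI-A)^{-1}B_1$ with

$$\|\Delta(z)[I;G(z)]\|\ge\tfrac12\|[I;G(z)]\|,\qquad\|\Delta\|_{[T]}\le2T\vartheta_T .$$

Add $sB_1[u;y]$ to the state equation of (2), and $sD_1[u;y]$ to its output equation. For small $s$, this defines a plant of order $n$ with $G_s=G+s\Delta[I;G_s]$. With the same inputs and initial states, its outputs differ from $Y^\circ$ by at most $2sT\vartheta_T\|[U;Y^\circ]\|+O(s^2)$. Take $s=0.9\,\varepsilon/(T\vartheta_T\|[U;Y^\circ]\|)$ and conclude as before. ∎

**Remark 1.** The upper and lower bounds differ by $30T^2\|U\|/\beta$ in case 1), and by $10T\|[U;Y^\circ]\|/\beta$ in case 2). Apart from the conditioning of the data, these ratios do not depend on the plant or the frequency, although the errors themselves can be arbitrarily large. In case 1), the competing estimator may know the order, a neighborhood of the plant, and that all segments start from rest. Problem (4) uses none of this information.

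## 4 Experimental Design for Noisy Short Segments

Weighting and summing segments are operations on the raw record. Theorem 2 therefore limits all such constructions.

**Corollary 1.** *Let $T=2K-1$, and consider experiments with any number of $T$-long segments and $\|U\|\le1$. Use the $mT$ unit pulses, so that $U=I$, together with $\hat G_K$. For every plant of order $n<K$, all initial states, and all $|z|=1$ with $\chi(z)\ne0$, the error is at most $3\varepsilon/\theta_K^2$. Near a minimal SISO plant and for small $\varepsilon$, no choice of inputs, weights and estimator guarantees an error smaller than this bound divided by $30T^2$.*

**Proof.** Apply Theorem 1 with $\beta=1$ and Theorem 2 with $\|U\|\le1$. ∎

**Remark 2.** For records already collected, weights enter Theorem 1.1 only through $\eta$. Suppose record $i$ has depth-$T$ input Hankel matrix $H_i$ and output Hankel error at most $\varepsilon_i$. A mosaic with weights $\alpha_i$ admits $\varepsilon^2=\sum_i\alpha_i^2\varepsilon_i^2$. The best resulting guarantee is obtained by minimizing this sum subject to $\sum_i\alpha_i^2H_iH_i^\top\succeq I$. This is a semidefinite program in the $\alpha_i^2$.

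## 5 Applications to Prediction and Stabilization

Both applications need a bound on (3) that is uniform in the poles. Put

$$\rho(x)=(\sqrt x+\sqrt{1+x})^2,\qquad\Gamma_d(M,L)=5M^2e^{d^2/M}\rho(L/M)^d .$$

**Lemma 3.** *For integers $M\ge d\ge1$ and real $L>0$, there is an $R>1$ with the following property. Every monic polynomial of degree $d$ with roots in the closed unit disc has a multiple $c$ of degree at most $M$ such that $|c|\le1$ on the unit circle and*

$$|z^{-M}c(z)|\ge R^L/\Gamma_d(M,L)\qquad(|z|\ge R).$$

**Proof.** See Appendix B. ∎

This lemma belongs to Turán's method for exponential sums (Turán, 1984). For such sums, Zhang (2026) proves Chebyshev-type extrapolation bounds up to a constant in the exponent. Our proof starts from the potential for one prescribed multiple zero, a problem studied by Lachance et al. (1979).

### 5.1 Prediction Beyond the Segment Length

The matrix $\mathcal T_L(G)$ maps $L$ inputs to the response from rest.

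**Theorem 3.** *Let $T=2K-1$ with $K>n$, let $L\ge T-1$, and put $x=L/(T-1)$.*

*1) Suppose that $A$ has spectral radius at most one and the data are input exciting. Form the Toeplitz matrix in (1) from $\hat G_K$, using the radius that Lemma 3 assigns to $(d,M,L)=(n,K-1,L/2)$. It differs from $\mathcal T_L(G)$ by at most*

$$4T^5e^{4n^2/(T-1)}\rho(x)^{2n}\,\eta .$$

*2) For every $U\ne0$, every $\varepsilon>0$ and every estimator of $\mathcal T_L(G)$, there are an asymptotically stable plant of order $n$, initial states and admissible noise for which the error is at least*

$$\frac{\rho(x)^{2n}}{200\,n}\cdot\frac{\varepsilon}{\|U\|}.$$

**Proof.** 1) Take $c$ from Lemma 3. Since $\|c\|\le1$, we have $\vartheta_K\ge\theta_K\ge|c(z)|/\nu_K$. On $|z|=R$ we also have $\nu_T\le\sqrt T R^{2(K-1)}$. Thus (5) is at most $2T\eta R^{-L}\Gamma_n(K-1,L/2)^2$. Apply (1).

2) It suffices to use one input and one output. Let $d=2n$ and

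$$p(t)=C_{d-1}\big(1+2(t+1)/(T-1)\big),$$

where $C_j$ is the Chebyshev polynomial of degree $j$. For a sequence $f$, let $\mathcal N(f)$ be the strictly upper triangular part of $[f(i-j)]_{0\le i,j<T}$. Let $\mathcal L(f)$ be the lower triangular part of $[f(i-j)]_{0\le i,j<L}$. Since $|p|\le1$ on $[-T,-1]$, we have $\|\mathcal N(p)\|\le T-1$.

In the lower left block of $\mathcal L(p)$ of size $\lceil L/(4d)\rceil$, every index satisfies $t+1\ge L(1-\frac1{2d})$. Use $C_j(1+2x)\ge\rho(x)^j/2$ and $\rho(ax)\ge a\rho(x)$ for $0<a\le1$. Each entry of the block is then at least $\rho(x)^{d-1}/4$. As $\rho(x)\le6x$ for $x\ge1$,

$$\|\mathcal L(p)\|\ge\frac{L\rho(x)^{d-1}}{16d}\ge\frac{(T-1)\rho(x)^{2n}}{192\,n}.$$

Let distinct $\lambda_1,\dots,\lambda_d\in(0,1)$ tend to $1$. The divided differences of $\lambda\mapsto\lambda^t$ tend to $\binom tj$, $j<d$. Hence some $f(t)=\sum_ja_j\lambda_j^t$ satisfies

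$$\|\mathcal N(f)\|\le T-1,\qquad\|\mathcal L(f)\|\ge(T-1)\rho(x)^{2n}/(200n).$$

Write $f=f_1-f_2$ with $n$ exponentials in each part, and put $s=2\varepsilon/((T-1)\|U\|)$. Let plant $j$ have Markov parameters $sf_j(t)$, $t\ge0$. The columns of the full Toeplitz matrix of $f_j$ are free responses of that plant. Suitable initial states therefore give it the outputs $-s\mathcal N(f_j)U$. The two output matrices differ by at most $2\varepsilon$, while the two targets differ by $s\|\mathcal L(f)\|$. ∎

For fixed $n$ and $T$, the amplification thus has exact order $L^{2n}$. If $T/n\to\infty$ with $T$ polynomial in $n$, the base $\rho(x)^2$ is exact as well. At $L=T-1$ this base is about $34$.

### 5.2 Stabilization

Plants in this subsection are minimal and may be unstable. For a real proper rational controller $u=\mathcal Ky$ with a well-posed loop, let

$$\Pi(G,\mathcal K)=[I;G]\,(I-\mathcal KG)^{-1}\,[I\ \ {-\mathcal K}].$$

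The controller stabilizes $G$ when $\Pi$ has no pole in $|z|\ge1$. For $\tau\ge1$ and $\gamma\ge2$, call it *admissible* if $\Pi$ is analytic with $\|\Pi\|\le\gamma$ on $|z|\ge e^{-1/\tau}$. Let $\mathcal P(\tau,\gamma)$ be the class of plants that have an admissible controller.

**Theorem 4.** *Let $2n<T\le\tau/8$.*

*1) Let $G\in\mathcal P(\tau,\gamma)$ have order at most $n$. Put $d=2n$ under input excitation and $d=n$ under full excitation. Suppose*

$$\eta\le\frac1{20\gamma^2T^{5/2}}\left(\frac{T}{25\,\tau\ln(2\gamma^2)}\right)^{d}. \tag{7}$$

*Then every admissible controller of every compatible plant of order at most $n$ stabilizes $G$, with $\|\Pi\|\le2\gamma$ on $|z|\ge1$.*

*2) There is an absolute constant $\gamma_0$ such that, for $\gamma\ge\gamma_0$, the class contains two SISO plants of order at most $n$ with no common stabilizing controller and*

$$\|G_+-G_-\|_{[T]}\le4(11T/\tau)^{2n-1}.$$

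*It also contains two such plants with the same $(A,C)$ and $\|G_+-G_-\|_{[T]}\le2(11T/\tau)^n$.*

**Proof.** See Appendix C. ∎

The first pair defeats every experiment from rest with $\varepsilon/\|U\|\ge2(11T/\tau)^{2n-1}$. The second defeats every experiment with $\varepsilon/\|U\|\ge(11T/\tau)^n$, whatever its initial states. The power of $\tau$ in (7) is therefore exact under full excitation. Under input excitation, a gap of one power remains.

**Corollary 2.** *Let $2n<T\le\tau/8$ and $\gamma\ge\gamma_0$. Suppose each of $N$ segments starts from rest and has input energy at most one, and the output errors are independent $\mathcal N(0,\sigma^2)$. The goal is to stabilize each plant of order at most $n$ in $\mathcal P(\tau,\gamma)$ with probability at least $3/4$. It suffices that $N$ be a positive multiple of $mT$ with*

$$N\ge1600\,\sigma^2qm^2\gamma^4T^8\big(25\tau\ln(2\gamma^2)/T\big)^{4n}.$$

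*Already for SISO plants, and even with adaptive inputs, it is necessary that*

$$N\ge\frac{\sigma^2}{16}\Big(\frac{\tau}{11T}\Big)^{4n-2}.$$

**Proof.** Repeat each unit pulse $N/(mT)$ times and average. Then $U=I$, and the error matrix has expected squared Frobenius norm $\sigma^2qm^2T^3/N$. Markov's inequality and (7) give sufficiency.

For the first pair in Theorem 4.2, the chain rule bounds the relative entropy of the two records by $N\|G_+-G_-\|_{[T]}^2/(2\sigma^2)$. Success on both plants requires total variation at least $1/2$. By Pinsker's inequality, the relative entropy is then at least $1/2$. ∎

This cost disappears once the segments outlast the closed-loop time scale.

**Theorem 5.** *Let $T\ge1$ be arbitrary, let all segments start from rest, and let $G\in\mathcal P(\tau,\gamma)$ have any order.*

*1) Suppose the data are input exciting, $T\ge2\tau\ln(2\gamma)$ and $\eta\le1/(16\gamma^2\sqrt T)$. Then every admissible controller of any $G'$ with $\|Y-\mathcal T_T(G')U\|\le\varepsilon$ stabilizes $G$.*

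*2) If $T+1\le2\tau\ln(\gamma/14)$, the class contains a family of SISO plants with the same first $T$ Markov parameters and no common stabilizing controller.*

**Proof.** See Appendix D. ∎

## 6 Illustrative Examples

### 6.1 A Slow Third-Order Plant

Let $G(z)=10^{-6}/(z-0.99)^3$, and estimate its static gain $G(1)=1$ from segments of length $T=7$. For $K=4$, the only polynomials in (3) are scalar multiples of $\chi$. Thus

$$\theta_4^{-2}=4\|\chi\|^2/\chi(1)^2\approx7.8\times10^{13}.$$

With unit pulses, the best local error for small $\varepsilon$ lies between $1.5\times10^{11}\varepsilon$ and $2.4\times10^{14}\varepsilon$. Under full excitation at level one, the inequality $\theta_7\ge\sqrt{4/7}\,\theta_4$ gives an error of at most $3.4\times10^7\varepsilon$. Rich initial states therefore achieve an accuracy that no weighting of the segments from rest can guarantee.

### 6.2 Clustered Slow Poles

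Fix $k>n$, and let $z$ and all roots of $\chi$ tend to $1$. The divided difference of $w\mapsto w^t$ at these $n+1$ points equals $z^t/\chi(z)$ modulo $\mathcal F_k(\chi)$, and it tends to $\binom tn$. The space $\mathcal F_k(\chi)$ tends to the polynomials of degree below $n$. The norm of the monic discrete Chebyshev polynomial then gives

$$\frac{\theta_k(\chi,z)^2}{|\chi(z)|^2}\longrightarrow\prod_{j=1}^n\frac{k^2-j^2}{4(4j^2-1)} .$$

In this limit, with $K\gg n$, doubling the segment length divides the bound $3\eta/\theta_K^2$ by about $4^n$. The same gain from averaging independent noise would take about $16^n$ times as many segments.

## 7 Conclusion

The accuracy attainable from short noisy segments is governed by the distance between a sinusoid and the modes of the plant. Its square appears under input excitation, and its first power under full excitation. One regularized Hankel problem attains these local limits up to a power of $T$ and the conditioning of the data.

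Several questions remain open. Under input excitation, we proved optimality at each plant only for minimal SISO systems. The stabilization exponent from rest is determined only to within one. Theorems 4 and 5 concern the information in the data and do not provide an efficient synthesis algorithm. Errors in the inputs are not covered.

## Appendix

### A. Proof of Lemma 2

For $|w|\le1$ and $0<r<1$,

$$|1-rw|^2-r|1-w|^2=(1-r)(1-r|w|^2)\ge0. \tag{8}$$

We may assume $\chi(z)\ne0$. Let $c=\chi^2\psi$ attain (3) for $\theta_T(\chi^2,z)$. Then $\deg\psi\le2J$, where $J=K-1-n$. Replace each factor $w-\lambda$ with $|\lambda|<1$ by $1-\bar\lambda w$. This gives polynomials $\chi_o,\psi_o$ with no zeros in the open disc and unchanged moduli on the circle.

*Moving the free zeros to the circle.* Put $\psi_o^\#(w)=w^{2J}\overline{\psi_o(1/\bar w)}$. Choose $|a|=1$ so that $\tilde\psi=(\psi_o+a\psi_o^\#)/2$ satisfies $\tilde\psi(z)=\psi_o(z)$. Then $|\tilde\psi|\le|\psi|$ on the circle.

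The quotient $a\psi_o^\#/\psi_o$ is a finite Blaschke product. It is either identically $1$ or has modulus below $1$ in the open disc. Hence $\tilde\psi$ has no zero there. Since $\tilde\psi^\#=\bar a\tilde\psi$, it has exactly $2J$ zeros, all on the circle.

*Splitting the zeros.* List these zeros in cyclic order, with multiplicity, and assign them alternately to $\phi_1$ and $\phi_2$. Normalize so that $\tilde\psi=\phi_1\phi_2$ and $\phi_1(0)=\phi_2(0)$. Let $I$ be the union of the arcs from each zero of $\phi_1$ to the next zero of $\phi_2$. For $h=\phi_1/\phi_2$ and $|w|<1$,

$$\log h(w)=-\frac i2\int_I\left(\frac{1+we^{-it}}{1-we^{-it}}-1\right)dt .$$

The real part of the fraction is the Poisson kernel, whose integral over the circle is $2\pi$. Thus $\arg h$ stays in an interval of length $\pi$, and a rotation of $h$ has nonnegative real part. As $h(0)=1$, Carathéodory's inequality bounds every Taylor coefficient of $h$ by $2$. The same holds for $1/h$. Both functions therefore have $L^2$ norm at most $2/\sqrt{1-r^2}$ on $|w|=r$.

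*Bounding the factors.* The polynomial $\chi_o\phi_1$ has degree at most $K-1$ and no zero in the open disc. Apply (8) to its linear factors, and then the Cauchy–Schwarz inequality:

$$\|\chi\phi_1\|^2\le r^{-(K-1)}\frac1{2\pi}\int_0^{2\pi}|\chi_o^2\tilde\psi\,h|(re^{it})\,dt\le\frac{2r^{-(K-1)}}{\sqrt{1-r^2}}\,\|\chi_o^2\tilde\psi\| .$$

Here $\|\chi_o^2\tilde\psi\|\le\|c\|=1$. Taking $r^2=1-1/K$ gives $\|\chi\phi_1\|^2\le2\sqrt{eK}$, and likewise for $\phi_2$. By (3),

$$\sqrt T\,\theta_T(\chi^2,z)=|\chi\phi_1|(z)\,|\chi\phi_2|(z)\le2\sqrt{eK}\,K\,\theta_K(\chi,z)^2 .$$

Finally, $K\le2T/3$ and $2\sqrt e\,(2/3)^{3/2}<2$. ∎

### B. Proof of Lemma 3

Work in $\zeta=1/z$, $|\zeta|<1$. Put

$$\kappa=\frac dM,\quad\xi=\frac{1+\zeta}{1-\zeta},\quad H=\sqrt{1-\kappa^2+\kappa^2\xi^2},\quad\Phi(\zeta)=-d\kappa\int_0^{\xi}\frac{ds}{1+\sqrt{1-\kappa^2+\kappa^2s^2}},$$

with principal square roots. Differentiation gives $\zeta\Phi'=\frac M2(1-H)$.

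On the upper half-disc, the angular derivative of $\operatorname{Re}\Phi$ is $\frac M2\operatorname{Im}H\ge0$. On $(-1,1)$, $\Phi$ is negative and decreasing. By conjugate symmetry,

$$\Phi(r)\le\operatorname{Re}\Phi(\zeta)\le0\qquad(|\zeta|\le r<1). \tag{9}$$

*Averaging over the roots.* Let $\lambda_1,\dots,\lambda_d$ be the given roots. Put $a(\zeta)=\prod_j(1-\lambda_j\zeta)$ and $V(\zeta)=\frac1d\sum_j\operatorname{Re}\Phi(\lambda_j\zeta)$. Then $V$ also satisfies the bounds in (9). We have

$$\zeta\big(\Phi-d\log(1-\zeta)\big)'=\tfrac12\big[M-d-M(H-\kappa\xi)\big].$$

The function $H-\kappa\xi=(1-\kappa^2)/(H+\kappa\xi)$ has nonnegative real part and equals $1-\kappa$ at the origin. The same is true of its average over the points $\lambda_j\zeta$. Herglotz's representation and integration give a nonnegative measure $\mu$ of mass $M-d$ such that

$$V(\zeta)=\Phi(0)+\log|a(\zeta)|+p(\zeta),\qquad p(\zeta)=\int\log|1-\zeta e^{-it}|\,d\mu(t).$$

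*Replacing the measure by zeros.* For $1\le j\le M-d$, let $t_j$ be the first point at which the distribution function of $\mu$ reaches $j-\frac12$. Put $r_0=e^{-2/M}$ and $\phi(\zeta)=\prod_j(1-r_0\zeta e^{-it_j})$.

The counting function of the $t_j$ differs from the distribution function by at most $\frac12$. The variation of $t\mapsto\log|1-r_0\zeta e^{-it}|$ is at most $2\Lambda$, where $\Lambda=\log\coth(1/M)$. Integration by parts gives

$$\big|\log|\phi(\zeta)|-p(r_0\zeta)\big|\le\Lambda .$$

By (8), $\log|a(\zeta)|\le\log|a(r_0\zeta)|+\kappa$ and $p(r_0\zeta)\ge p(\zeta)-(1-\kappa)$. Hence $E=e^{\Phi(0)-\kappa-\Lambda}a\phi$ satisfies

$$V(\zeta)-1-2\Lambda\le\log|E(\zeta)|\le V(r_0\zeta)\le0 .$$

Since $e\coth^2(1/M)\le5M^2$, we obtain $|E|\ge e^{\Phi(r)}/(5M^2)$ on $|\zeta|\le r$.

*Choosing the radius.* Choose $r\in(0,1)$ with $H(r)=X:=1+2L/M$, and put $\Psi(L)=L\ln(1/r)-\Phi(r)$. This expression is stationary in $r$, so

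$$\Psi'(L)=\ln(1/r)=2\operatorname{arsinh}\frac{\kappa}{\sqrt{X^2-1}}\le\frac{2\kappa}{\sqrt{X^2-1}} .$$

Also $\Psi(0+)=-\Phi(0)\le d^2/M$. Integration yields

$$\Psi(L)\le d^2/M+d\operatorname{arcosh}X=d^2/M+d\ln\rho(L/M).$$

Take $R=1/r$ and $c(z)=z^ME(1/z)$. ∎

### C. Proof of Theorem 4

We use the parallel-projection argument of robust control (Georgiou and Smith, 1997). Let $\Pi$ and $\Pi'=\Pi(G',\mathcal K')$ belong to admissible controllers of $G$ and $G'$. Put

$$\Delta=(I-\Pi')\Pi=(I-\Pi')\,[0;I]\,(G-G')\,[I\ \ 0]\,\Pi. \tag{10}$$

A nontrivial projection and its complement have the same norm. Thus $\|\Delta\|\le\gamma^2$ on $|z|\ge e^{-1/\tau}$. Moreover,

$$(I-\Delta)[I;G]=[I;G'](I-\mathcal K'G')^{-1}(I-\mathcal K'G).$$

Suppose $\|\Delta\|\le\frac12$ on the unit circle, and hence on $|z|\ge1$. The last identity at $\infty$ shows that the loop $(G,\mathcal K')$ is well posed. It also gives $\Pi(G,\mathcal K')=(I-\Delta)^{-1}\Pi'$. So $\mathcal K'$ stabilizes $G$ with gain at most $2\gamma$.

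*Part 1).* Pad the characteristic polynomials $\chi,\chi'$ with powers of $z$ to degree $n$. Let $\pi=\chi\chi'$ under input excitation, and $\pi=\chi'$ under full excitation. The two noise-free output matrices differ by at most $2\varepsilon$. Apply their difference to $g_0$, or respectively $g^\circ$, from the proof of Theorem 1. For $|z|=1$ away from the poles, this gives

$$\theta_T(\pi,z)\,\|(G-G')(z)u\|\le2\eta\,\|[u;G(z)u]\| .$$

By (10), $\theta_T(\pi,z)\|\Delta(z)\|\le2\eta\gamma^2$.

Replace each root $\lambda$ of $\pi$ outside the closed disc by $1/\bar\lambda$. Apply Lemma 3 with $M=T-1$ and $L=\tau\ln(2\gamma^2)$ to obtain $c$. Reflecting these roots back produces a multiple of $\pi$ with the same modulus as $c$ on the circle. Thus $\theta_T(\pi,z)\ge|c(z)|/\sqrt T$. The maximum principle for $z^{-M}c\Delta$ gives

$$|z|^L\|\Delta(z)\|\le2\sqrt T\eta\gamma^2\,\Gamma_d(M,L)\qquad(|z|=R).$$

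Since $d\le M\le L$ and $M\ge2T/3$, we have $\Gamma_d(M,L)\le5T^2(25L/T)^d$. By (7), the right side is at most $\frac12$. On $|z|=e^{-1/\tau}$, we also have $|z|^L\|\Delta\|\le e^{-L/\tau}\gamma^2=\frac12$. The logarithm of $|z|^L\|\Delta\|$ is subharmonic between these circles. Hence $\|\Delta\|\le\frac12$ on the unit circle.

*Part 2).* Let $W_a=a/(z-1+a)$, and put

$$F=W_{4n/\tau}^{\,n-1},\qquad W=W_{4/\tau},\qquad S=1-W,\qquad J=\frac WS=\frac4{\tau(z-1)},\qquad X=\frac{1-FW}{S}.$$

On $|z|\ge e^{-1/\tau}$ we have $|F|,|W|\le\frac43$. The function $X$ is analytic there because $F(1)W(1)=1$. On the boundary circle, $|1/S|=|1+J|\le9$, so $|X|\le25$ throughout.

Define $G_\pm=N_\pm/M_\pm$ by either row below.

| $G_\pm$ | $M_\pm$ | $N_\pm$ | $x_\pm$ | $y_\pm$ |
|---|---|---|---|---|
| $F/(1\mp FJ)$ | $S\mp FW$ | $FS$ | $X^2S\mp FW$ | $\pm W(X\pm1)^2$ |
| $\pm FJ$ | $S$ | $\pm FW$ | $X$ | $\pm1$ |

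All four plants have order at most $n$, and the second pair shares $(A,C)$. From $XS+FW=1$ we obtain $x_\pm M_\pm+y_\pm N_\pm=1$. As $x_\pm(\infty)=1$, the controller $-y_\pm/x_\pm$ is proper. It gives $\Pi=[M_\pm;N_\pm][x_\pm\ \ y_\pm]$, which is bounded by an absolute constant $\gamma_0$.

The obstruction to a common controller is the classical parity argument (see Blondel, 1994). Write such a controller as $-y/x$ with real stable coprime factors. Then neither $xM_++yN_+$ nor $xM_-+yN_-$ vanishes on $[1,\infty]$. In both rows these two real functions are equal at $\infty$ and opposite at $1$, which is impossible.

Finally, take $R=1+n/T$, so that $R^T\le e^n$. On $|z|\ge R$, both $|W_{4n/\tau}|$ and $|J|$ are at most $4T/\tau\le\frac12$. In the first row, $G_\pm-F=\pm F^2J/(1\mp FJ)$, and (1) gives $\|G_\pm-F\|_{[T]}\le2e^n(4T/\tau)^{2n-1}$. In the second row it gives $\|G_\pm\|_{[T]}\le(4eT/\tau)^n$. Since $4e<11$, both claims follow. ∎

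### D. Proof of Theorem 5

*Part 1).* Input excitation gives $\|G-G'\|_{[T]}\le2\eta$. By (10), $\|\Delta\|_{[T]}\le2\gamma^2\eta$. Let $\Delta_0$ be the sum of the first $T$ terms of $\Delta$. On the unit circle, $\|\Delta_0\|\le b:=2\sqrt T\gamma^2\eta$.

The polynomial $z^T\Delta_0$ is bounded by $b$ in the unit disc. The function $z^T(\Delta-\Delta_0)$ is analytic on $|z|\ge e^{-1/\tau}$, so it is bounded there by $\gamma^2e^{-T/\tau}+b$. Thus $\|\Delta\|\le\gamma^2e^{-T/\tau}+2b\le\frac12$ on the unit circle. The argument after (10) applies.

*Part 2).* Let $h=\lceil T/2\rceil$ and $G_a=1/(z^h-a)$ for real $|a|\le3$. Their first $T$ Markov parameters agree. The controller $-a$ gives $\Pi=[1-az^{-h};z^{-h}][1\ \ a]$, whose norm is at most $14e^{h/\tau}\le\gamma$ on $|z|\ge e^{-1/\tau}$.

Suppose $\mathcal K$ stabilizes every $G_a$. Then $Q=1/(z^h-\mathcal K)=z^{-h}+\cdots$ is analytic on $|z|\ge1$, and so is $G_a/(1-\mathcal KG_a)=Q/(1-aQ)$. Hence $3Q$ omits all real values of modulus at least one.

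The map $w\mapsto2w/(1+w^2)$ takes the unit disc conformally onto the complement of these two rays. Therefore $3Q=2w/(1+w^2)$ for a function $w$ analytic on $|z|>1$, with $|w|<1$ and $w=\frac32z^{-h}+\cdots$. This contradicts Cauchy's coefficient estimate. ∎
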